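# Reverse Causal Inference on Panel Data with Hidden Confounders: Short Lists of Causes under Perturbed Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders can create associations and can cancel them, so in the worst case an observational panel may not rule out any covariate as a cause of the outcome. We show that a small random perturbation of the assignment mechanism removes this obstacle. Consider independent, identically distributed units with $T$ binary covariates in a known time order, a bounded outcome, and arbitrary time-varying hidden confounders. Suppose that overlap $\varepsilon$ holds given the hidden history, and that the assignment rule of each period is perturbed by two unobserved random numbers of size $\sigma$. From $O(\log T)$ units, in time $O(T^2\log T)$, we compute a list of periods whose size is bounded independently of $T$. With high probability, every intervention on at most $k$ periods has the same mean outcome, up to $\Delta$, as its restriction to the list. The constants are polynomial in $\sigma^{-k}$, $1/\Delta$ and the inverse failure probability. For listing any given cause with probability $1/2$, we show that the optimal list size is $1/(\varepsilon\sigma^{2k}\Delta^2)$ up to a factor $2^{O(k)}$, when $\Delta$ is small and $T$ is large. Without the perturbation, or without the time order, $\Omega(T)$ entries are needed.

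## 1 Introduction

A panel often records far more covariates than anyone could study by experiment. An engineer who investigates failures from telemetry, for example, must first decide which of thousands of recorded events deserve a test. This is a reverse causal question in the sense of Gelman and Imbens [2013]: the effect is given and its causes are sought.

Zhang, Park, Maddix, Roth and Wang [2022] formalized the question for panels. They define a *causal pattern* as a set of periods in which switching any one covariate from 1 to 0 changes the potential outcome, and they leave the search for such patterns open. In their model, assignment is unconfounded only given a process $Z_t$ that is *not observed*. The forward effects on which a search would rely are then not identified.

In this work, we show that most of the search can be done without identifying any effect. The aim is a short list that is guaranteed to contain the causes, and two observations lead to it.

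First, suppose that we compare the overall mean outcome with a reweighted mean among the units with $X_t=1$. If the weights are built in time order, they can be made nearly orthogonal across periods. Only a bounded number of these comparisons can then be large, whatever the confounding.

Second, suppose that a few more units, chosen at random, are pushed to $X_t=0$. The population with $X_t=1$ keeps its composition, hidden variables included, so its reweighted mean stays where it was. The overall mean moves whenever setting $X_t=0$ has an effect. Hence the two means can agree only for exceptional noise rates.

**Contributions.** Under overlap and randomly perturbed assignment (Assumption 2.1), we prove the following. (1) A list of size bounded independently of $T$, computed from $O(\log T)$ units, contains all causal patterns of bounded size and given strength, under arbitrary hidden confounding (Theorem 3.4). (2) A follow-up experiment of size independent of $T$ then finds these patterns and estimates the effects of all interventions of bounded size (Corollary 3.5). (3) For small effects and long panels, our algorithm attains the optimal list size at miss rate $1/2$ up to a factor $2^{O(k)}$, even against procedures that know the observational distribution exactly (Theorem 3.6).

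### 1.1 Related Work

**Hidden confounding and screening.** Without unconfoundedness, effects can in general only be bounded [Manski, 1990]. Stronger conclusions with many treatments rely on structure, such as dense linear confounding [Ćevid et al., 2020]. D'Amour [2019] shows that a factor structure alone does not give identification. Sure screening [Fan and Lv, 2008] also returns a list, but it targets the variables of a regression and assumes that they have visible marginal signal. To our knowledge, no earlier result bounds the number of candidate causes independently of $T$ while leaving both the confounders and the outcome model unrestricted.

**Faithfulness.** Exact cancellations have measure zero [Meek, 1995], but this does not give uniform finite-sample guarantees [Robins et al., 2003]. Strong faithfulness does [Zhang and Spirtes, 2003], yet it fails on much of the parameter space of large graphs [Uhler et al., 2013]. Mazaheri et al. [2026] avoid cancellations by using hard interventions. We use observational data and prove the non-cancellation that we need, with constants independent of $T$.

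**Smoothed analysis.** The closest technical precedent is Kalai and Teng [2008]; see also Kalai et al. [2009]. They learn decision trees under perturbed product distributions, and they propose flipping the bits of an arbitrary distribution at random, value-dependent rates. Our perturbation is a sequential version of that proposal with latent variables. Lemma A.1 and the union bound in Appendix A.3 adapt their arguments. Chandrasekaran and Klivans [2025] learn juntas under Markov random fields with perturbed external fields. In these works the label is a function of the observed variables.

**Balancing weights.** Zhang et al. [2022] fit both a synthetic treatment and a synthetic control in each period, building on Abadie et al. [2010], and we keep this design. Our weights solve an approximate balancing problem like those of Zubizarreta [2015] and Athey et al. [2018]. The difference is that we balance the *weight vectors of earlier periods*. The resulting bound on the list is a form of van der Corput's inequality, whose statistical meaning is discussed by Tosh et al. [2022].

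## 2 Preliminaries and Setup

### 2.1 Background and Notations

A unit generates $Z_1,X_1,\dots,Z_T,X_T,Y$ in this order. The covariates $X_t\in\{0,1\}$ and the outcome $Y\in[0,1]$ are observed. The hidden variables $Z_t$ take values in arbitrary standard Borel spaces and may include unit effects and intermediate outcomes. Write $H_t=(Z_{1:t},X_{1:t-1})$ for the full history before $X_t$.

A *system* consists of a kernel for each $Z_t$ given its past, functions $e_t(H_t)\in[0,1]$, and a kernel for $Y$ given $(Z_{1:T},X_{1:T})$. All of these are arbitrary and unknown.

### 2.2 Perturbed Assignment

In period $t$, the covariate is set to 0 with probability $\theta_t^0$ and to 1 with probability $\theta_t^1$. With the remaining probability $\theta_t^*=1-\theta_t^0-\theta_t^1$, it follows the system's rule. Thus

$$\mathbb P(X_t=1\mid H_t)=\theta_t^1+\theta_t^*\,e_t(H_t).\tag{1}$$

An *intervention* $a\in\{0,1\}^S$ on $S\subseteq[T]$ replaces (1) by $X_s=a_s$ for $s\in S$ and leaves all other kernels unchanged [Robins, 1986]. We write $\mu(a)$ for the resulting mean outcome and $\mu$ for the mean without intervention. Both depend on $\theta$.

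**Assumption 2.1.** *Let $0<\sigma\le\varepsilon\le1/10$ be known.* ***1. Random rates:*** *the system is fixed first, and then the pairs $\theta_t=(\theta_t^0,\theta_t^1)$ are drawn independently and uniformly from $[\varepsilon,\varepsilon+\sigma]^2$.* ***2. Sampling:*** *given $\theta$, the units are independent and identically distributed, and only $(X_{1:T},Y)$ is observed.*

**Remark.** Take any process whose propensities $p_t(H_t)$ lie in $[\varepsilon,1-\varepsilon]$, and put $e_t=(p_t-\varepsilon)/(1-2\varepsilon)$. Then (1) equals
$$p_t+(\theta_t^1-\varepsilon)(1-e_t)-(\theta_t^0-\varepsilon)e_t,$$
which is within $\sigma$ of $p_t$. So the model is a small perturbation of an arbitrary process with overlap. The rates are drawn once and shared by all units. The analyst sees neither the rates nor which assignments were overridden, so no instrument is available.

## 3 The Reverse Causal Inference Problem

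### 3.1 Problem Formulation via Lists

**Definition 3.1 (Causes and patterns).** *A period $t$ is a $(k,\Delta)$-cause if there is an intervention $a$ on at most $k-1$ other periods such that two of the numbers*
$$\mu(a),\qquad \mu(a,X_t=0),\qquad \mu(a,X_t=1)$$
*differ by at least $\Delta$. We then say that $a$ witnesses $t$. A set $\Omega$ is a causal pattern of strength $\Delta$ if $|\mu(X_\Omega=1)-\mu(X_{\Omega\setminus s}=1,X_s=0)|\ge\Delta$ for all $s\in\Omega$.*

The second notion is Definition 3.3 of Zhang et al. [2022], stated for mean outcomes and with a margin. Every member of such a pattern is a $(|\Omega|,\Delta)$-cause.

**Problem 3.2.** From observational data, find a small set $L\subseteq[T]$ that contains every $(k,\Delta)$-cause.

**Example 3.3.** Let $Z$ be a hidden fair coin, let $e_t=Z$ for all $t$, and let $Y=(Z+X_1X_3)/2$. Every period is strongly correlated with $Y$. Only periods 1 and 3 are causes, and they form a pattern of strength $1/2$.

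### 3.2 Short Lists and Their Optimal Size

Probabilities below refer to both the rates and the sample. Algorithm 1 is given in Section 4 and has a threshold parameter $\gamma$.

**Theorem 3.4 (Short lists).** *Suppose that Assumption 2.1 holds, and let $k\ge1$ and $\Delta,\delta\in(0,1)$. Put $K=(\sigma^k\Delta\delta)^{-C}$ for a suitable absolute constant $C$. There is a choice of $\gamma$, depending only on $k,\Delta,\delta,\varepsilon,\sigma$, for which Algorithm 1 uses at most $K\log(2T)$ units and $KT^2\log(2T)$ arithmetic operations, and returns a list with $|L|\le K$. For every system, with probability at least $1-\delta$:*

*(a) $L$ contains every $(k,\Delta)$-cause;*

*(b) every intervention $a$ on at most $k$ periods satisfies $|\mu(a)-\mu(a|_L)|\le\Delta$, where $a|_L$ is its restriction to the periods in $L$.*

The outcome may depend on all $T$ covariates and on all hidden variables. The parameter $k$ limits only the interventions that we ask about. The proof is in Appendix A.3.

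**Corollary 3.5 (Follow-up experiment).** *In the setting of Theorem 3.4, suppose that we may also intervene on new units that have the same system and rates. A number of experimental units bounded independently of $T$, each with at most $k$ periods forced, suffices for the following with probability at least $1-2\delta$. We estimate $\mu(a)$ within $2\Delta$ for all interventions on at most $k$ periods. We also output a family that contains every causal pattern of size at most $k$ and strength $\Delta$, and contains only patterns of strength $\Delta/2$.*

*Proof.* There are at most $J=(2K+1)^k$ interventions on at most $k$ periods of $L$. By Hoeffding's inequality, $O(\Delta^{-2}\log(J/\delta))$ units for each of them estimate all their means within $\Delta/8$, with probability $1-\delta$. Estimate $\mu(a)$ by the estimate of $\mu(a|_L)$. Output the sets $\Omega\subseteq L$ of size at most $k$ whose estimated contrasts all have absolute value at least $3\Delta/4$. □

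To state a sharp bound on the list size, we consider one cause at a time. A procedure has *miss rate* $\delta$ if, for every system, every $t$, and every intervention $a$ on at most $k-1$ other periods,
$$\mathbb P(a\text{ witnesses }t\text{ and }t\notin L)\le\delta .$$

**Theorem 3.6 (Optimal list size).** *Suppose that Assumption 2.1 holds.*

*(a) With $\gamma=\delta^2(\sigma/32)^k\Delta/4$, Algorithm 1 has miss rate $\delta$, obeys the sample and time bounds of Theorem 3.4, and returns*
$$|L|\le\frac{192\cdot32^{2k}}{\delta^4}\cdot\frac1{\varepsilon\sigma^{2k}\Delta^2}.$$

*(b) Let $\Delta\le\varepsilon16^{-k}/4$, and let $T$ be sufficiently large in terms of $k,\Delta,\varepsilon,\sigma$. Suppose that a procedure has miss rate $1/2$ and always returns at most $\ell$ periods. Even if it is given $\theta$ and the exact law of $(X_{1:T},Y)$,*
$$\ell\ge\frac{1}{2000\cdot192^{2k}}\cdot\frac1{\varepsilon\sigma^{2k}\Delta^2}.$$

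In the systems used for (b), only $k$ periods influence the outcome. The other entries are needed because no amount of observational data reliably separates them from the causes. The next result shows the role of the remaining ingredients.

**Proposition 3.7 (Hardness of the problem).**

*(a) Fixed rates. For every fixed $\theta$ there are $T$ systems with the same law of $X_{1:T}$ such that, in the $t$-th system, period $t$ is a $(1,1/8)$-cause. In that system $Y$ is a fair coin independent of $X_{1:T}$, both without intervention and under every intervention that omits $t$.*

*(b) Unknown order. Under Assumption 2.1, suppose that the covariates are presented in an unknown order. A list with miss rate $1/2$ for $(1,1/5)$-causes needs $\Omega(T)$ entries, even given the exact observational law.*

*(c) Few units. Under Assumption 2.1, a list computed from $N$ units with miss rate $1/2$ needs at least $T/2^{N+1}$ entries.*

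## 4 Estimation via Sequential Synthetic Control

### 4.1 The Estimator

For $f,g\in\mathbb R^n$, write $\langle f,g\rangle=n^{-1}\sum_if_ig_i$, $\|f\|^2=\langle f,f\rangle$ and $\bar f=\langle1,f\rangle$. Products and quotients of vectors are taken coordinatewise. Given $\gamma\in(0,1]$, set

$$A=\frac2{\varepsilon\gamma^2},\quad\kappa=\frac{\varepsilon\gamma^2}{100},\quad\zeta=\frac{\kappa\varepsilon^4}{4A},\quad n=\Big\lceil\frac{\log(4T/\zeta)}{\zeta^2\varepsilon^4}\Big\rceil,\quad B=\Big\lceil\frac{12}{\varepsilon\gamma^3}\Big\rceil .$$

---

**Algorithm 1**

**Input:** $B$ batches of $n$ units. **Output:** A list $L\subseteq[T]$.

For each batch and each level $b\in\{0,1\}$ separately, construct $u_1,\dots,u_T\in\mathbb R^n$ in time order.

1. Let $x_i=\mathbb 1\{X_{i,t}=b\}$. If $\bar x<\varepsilon/2$, set $u_t=0$ and go to the next period. Otherwise put $\tilde x=x/\bar x$.
2. Find $\hat v\in[0,1/\varepsilon]^n$ that minimizes, up to an additive error $\kappa$,
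$$\Psi(v)=\tfrac12\langle\tilde x,v^2\rangle+A\max_{s<t}|\langle\tilde xv-1,u_s\rangle|.\tag{2}$$
An empty maximum is 0.
3. If $\Psi(\hat v)\le\bar x/\varepsilon$, set $u_t=\tilde x\hat v-1$. Otherwise set $u_t=0$.

Let $s_t^b$ be the average of $\langle Y,u_t\rangle$ over the batches. Return $L=\{t:\max_b|s_t^b|\ge\gamma\}$.

---

The vector $\tilde x\hat v$ puts weights on the donor pool $\{i:X_{i,t}=b\}$. The score compares the weighted outcome of this pool with the overall mean.

In step 2, the diameter of the box and the Lipschitz constant of $\Psi$ are polynomial in $1/(\varepsilon\gamma)$, both measured in $\|\cdot\|$. Projected subgradient descent, which we use as a deterministic solver, therefore needs $\mathrm{poly}(1/(\varepsilon\gamma))$ iterations. Each costs $O(nT)$ operations. The algorithm thus uses $\mathrm{poly}(1/(\varepsilon\gamma))\log(2T)$ units and $\mathrm{poly}(1/(\varepsilon\gamma))\,T^2\log(2T)$ operations.

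**Lemma 4.1.** *For every data set, $|L|\le12/(\varepsilon\gamma^2)$.*

*Proof.* Since $\tilde x^2=\tilde x/\bar x$, a vector accepted in step 3 satisfies $\|\tilde x\hat v\|^2\le2\Psi(\hat v)/\bar x\le2/\varepsilon$. The weights are nonnegative, and the imbalance in (2) is at most $\Psi(\hat v)/A$. So in all cases

$$\|u_t\|^2\le3/\varepsilon,\qquad|\langle u_t,u_s\rangle|\le\gamma^2/2\quad(s<t).\tag{3}$$

Fix $b$, and suppose that $m$ periods have $|s_t^b|\ge\gamma$. In each batch, the sum of $\operatorname{sign}(s_t^b)u_t$ over these periods has squared norm at most $3m/\varepsilon+m^2\gamma^2/2$. Take its inner product with $Y$, use $\|Y\|\le1$, and average over the batches. This gives $m^2\gamma^2\le3m/\varepsilon+m^2\gamma^2/2$, so $m\le6/(\varepsilon\gamma^2)$. □

### 4.2 What the Scores Estimate

The weighted outcome may be badly biased for $\mu(X_t=b)$. What we use is that it is nearly unchanged when the donor pool is thinned at random.

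**Lemma 4.2 (Invariance).** *For every $t$ and $b$ there is a function $\nu_t^b(\theta)$ that depends on $\theta_t$ only through $\rho=\theta_t^b/(1-\theta_t^{1-b})$ and satisfies*
$$\big|\mathbb E[s_t^b\mid\theta]-(\nu_t^b-\mu)\big|\le\gamma/2 .$$

By (1), $\mu$ is affine in each $\theta_t$ on the whole triangle of probability vectors $(\theta_t^0,\theta_t^1,\theta_t^*)$. Label the vertices of this triangle $0,1,*$. For $z\in\{0,1,*\}^T$, let $F(z)\in[0,1]$ be the value of $\mu$ at the corresponding vertices. Let $\xi_1,\dots,\xi_T$ be independent with $\mathbb P(\xi_t=c)=\theta_t^c$. For $W\subseteq[T]$ and fixed $\theta$, define

$$G_W(z)=\mathbb E[F(\xi)\mid\xi_W=z],\qquad z\in\{0,1,*\}^W.$$

Then $\mu(a)=G_S(a)$ for $a\in\{0,1\}^S$. Moreover, $G_W$ depends only on the rates $\theta_{-W}$ outside $W$.

For $t\in W$, let $M_{W,t}$ be the largest value of $|G_W(z)-G_W(z')|$ over pairs $z,z'$ that differ only at $t$. If an intervention $a$ on $S$ witnesses $t$, then

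$$M_{S\cup\{t\},t}\ge\Delta,\tag{4}$$

because all three numbers in Definition 3.1 lie in the convex hull of the values $G_{S\cup\{t\}}(a,\cdot)$.

**Proposition 4.3 (Causes are rarely missed).** *Let $\beta=\sigma/32$. For every $W\subseteq[T]$ and $t\in W$,*
$$\mathbb P(t\notin L\mid\theta_{-W})\le2\Big(\frac{\gamma}{\beta^{|W|}M_{W,t}}\Big)^{1/2}.$$

Lemma 4.2 and Proposition 4.3 are proved in Appendices A.1 and A.2.

*Proof of Theorem 3.6(a).* Let $a$ be an intervention on $S$, and put $W=S\cup\{t\}$. By (4), $a$ can witness $t$ only if $M_{W,t}\ge\Delta$. This event is determined by $\theta_{-W}$, and on it Proposition 4.3 bounds the conditional probability of $t\notin L$ by $\delta$. Lemma 4.1 gives the size. □

## 5 Concluding Remarks and Broader Impacts

Under overlap and randomly perturbed assignment, a confounded panel reduces the search for small causal patterns to a bounded number of candidates. At miss rate $1/2$, for small effects and long panels, we have determined this number up to a factor $2^{O(k)}$.

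The guarantee concerns the periods that are left out, and a listed period need not be a cause. Assumption 2.1 is substantive: it requires overlap given the hidden history, and it excludes systems that have been tuned to their own noise rates. The constants are too large for direct use, and we report no experiments. We leave open whether the same guarantees can be obtained in time linear in $T$, and what the optimal list size is for the simultaneous guarantee of Theorem 3.4.

## References

A. Abadie, A. Diamond, and J. Hainmueller. Synthetic control methods for comparative case studies. *JASA*, 2010.

S. Athey, G. Imbens, and S. Wager. Approximate residual balancing. *JRSS B*, 2018.

D. Ćevid, P. Bühlmann, and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *JMLR*, 2020.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. 2025.

A. D'Amour. On multi-cause causal inference with unobserved confounding. arXiv:1902.10286, 2019.

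J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 2008.

A. Gelman and G. Imbens. Why ask why? Forward causal inference and reverse causal questions. NBER Working Paper 19614, 2013.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

A. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.

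J. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

C. Tosh, P. Greengard, B. Goodrich, A. Gelman, A. Vehtari, and D. Hsu. The piranha problem: large effects swimming in a small pond. arXiv:2105.13445, 2022.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.

J. Zhang, Y. Park, D. Maddix, D. Roth, and Y. Wang. Towards reverse causal inference on panel data: precise formulation and challenges. *NeurIPS Workshop on a Causal View on Dynamical Systems*, 2022.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.

J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

## A Miscellaneous Proofs

### A.1 Proof of Lemma 4.2

Fix $\theta,t,b$ and one batch. Condition on the histories $\mathcal H=(H_{i,t})_{i\le n}$. The vectors $u_s$ with $s<t$ are then fixed, and the $x_i$ are independent Bernoulli variables. Their means are

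$$\pi_i=(1-\theta_t^{1-b})\big(\rho+(1-\rho)e_i\big)\ge\varepsilon,$$

where $e_i=e_t(H_{i,t})$ if $b=1$ and $e_i=1-e_t(H_{i,t})$ if $b=0$. Hence $\tilde\pi=\pi/\bar\pi$ depends on $\theta_t$ only through $\rho$.

**Ideal weights.** Let $\Psi^*$ be (2) with $\tilde\pi$ in place of $\tilde x$. It is strictly convex, so it has a unique minimizer $v^*$ on the box. Put
$$u^*=xv^*/\bar\pi-1,\qquad y_i=\mathbb E[Y_i\mid H_{i,t},X_{i,t}=b].$$
Since $\mathbb E[Y_ix_i\mid\mathcal H]=\pi_iy_i$, we have

$$\mathbb E\langle Y,u^*\rangle=\nu_t^b-\mu,\qquad\text{where }\nu_t^b:=\mathbb E\langle y,\tilde\pi v^*\rangle.$$

The law of $\mathcal H$ does not involve $\theta_t$, and neither do the maps from $\mathcal H$ to $y$ and to $(u_s)_{s<t}$. So $\nu_t^b$ depends on $\theta_t$ only through $\rho$. It remains to show that $\mathbb E\|u_t-u^*\|\le\gamma/2$.

**Concentration.** Let $v^\circ=1/\tilde\pi$, whose coordinates lie in $[0,\bar\pi/\varepsilon]$. Let $\mathcal G$ consist of $1$, $(v^\circ)^2$, and the vectors $v^\circ u_s$ and $v^*u_s$ for $s<t$. These at most $2T$ vectors are determined by $\mathcal H$, and by (3) they have norm at most $\varepsilon^{-2}$.

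Let $E$ be the event that $|\langle x-\pi,g\rangle|\le\zeta$ for all $g\in\mathcal G$. Hoeffding's inequality gives
$$\mathbb P(E^c\mid\mathcal H)\le4Te^{-2n\zeta^2\varepsilon^4}\le\zeta.$$
On $E$ we have $\bar x\ge\varepsilon/2$ and $|1/\bar x-1/\bar\pi|\le2\zeta/\varepsilon^2$. Therefore

$$|\langle\tilde x-\tilde\pi,g\rangle|\le\frac{2\zeta}\varepsilon+\frac{2\zeta}{\varepsilon^4}\le\frac\kappa A\qquad(g\in\mathcal G).\tag{5}$$

**Step 3 accepts on $E$.** We have $\tilde\pi v^\circ=1$ and $\langle\tilde\pi,(v^\circ)^2\rangle\le\bar\pi/\varepsilon$. So (5) gives $\Psi(v^\circ)\le\bar\pi/(2\varepsilon)+3\kappa/2$. Since $\bar x/(2\varepsilon)\ge1/4$,
$$\Psi(\hat v)\le\Psi(v^\circ)+\kappa\le\frac{\bar x}{2\varepsilon}+3\kappa\le\frac{\bar x}\varepsilon .$$

**Stability on $E$.** Let $\mathcal F$ be the convex hull of $0$ and the vectors $\pm Au_s$ for $s<t$. Define
$$\Phi(v,f)=\langle\tilde x,\tfrac12v^2-vf\rangle+\langle1,f\rangle,$$
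and define $\Phi^*$ in the same way with $\tilde\pi$. Then $\Psi=\max_{f\in\mathcal F}\Phi(\cdot,f)$ and $\Psi^*=\max_{f\in\mathcal F}\Phi^*(\cdot,f)$.

By the minimax theorem, $\Phi^*$ has a saddle point $(v^*,f^*)$. As every $\tilde\pi_i$ is positive, $v_i^*$ minimizes $z^2/2-zf_i^*$ over $z\in[0,1/\varepsilon]$. Strong convexity in each coordinate yields

$$\tfrac12\langle\tilde x,(\hat v-v^*)^2\rangle\le\Phi(\hat v,f^*)-\Phi(v^*,f^*)\le\kappa+\Psi(v^*)-\Phi(v^*,f^*).$$

By (5) and the optimality of $f^*$,

$$\Psi(v^*)-\Phi(v^*,f^*)=\max_{f\in\mathcal F}\langle\tilde xv^*-1,f^*-f\rangle\le\max_{f\in\mathcal F}\langle\tilde\pi v^*-1,f^*-f\rangle+2\kappa=2\kappa.$$

Thus $\|\tilde x(\hat v-v^*)\|^2\le6\kappa/\bar x\le0.12\gamma^2$. Also $\|\tilde xv^*-xv^*/\bar\pi\|\le2\zeta/\varepsilon^3\le\kappa$.

Outside $E$ we use $\|u_t-u^*\|\le2\varepsilon^{-2}$, which contributes at most $2\zeta\varepsilon^{-2}\le\kappa$ to the expectation. Altogether, $\mathbb E\|u_t-u^*\|\le0.35\gamma+2\kappa\le\gamma/2$. □

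### A.2 Proof of Proposition 4.3

**Lemma A.1.** *Let $P$ be a function of $j$ of the pairs $\theta_s$ that is affine in each pair. If $|P|\ge M>0$ at some tuple of vertices, then $\mathbb E|P|^{-1/2}\le(\beta^jM)^{-1/2}$.*

*Proof.* Let $j=1$. Write $P=c+c_0\theta^0+c_1\theta^1$ and $d=\max(|c_0|,|c_1|)$, so that $M\le|c|+d$.

If $d\ge M/4$, integrating over the coordinate with the larger coefficient gives $\mathbb P(|P|\le v)\le8v/(\sigma M)$. If $d<M/4$, then $|P|\ge3M/4-0.4d\ge M/2$ on the whole square. In both cases $\mathbb P(|P|\le u\sigma M/8)\le u$ for all $u>0$. Integrating this bound gives
$$\mathbb E|P|^{-1/2}\le2(\sigma M/8)^{-1/2}=(\beta M)^{-1/2}.$$

For general $j$, integrate one pair at a time. Each integration replaces that pair by its vertex and costs a factor $\beta^{-1/2}$. □

**The rates of period $t$.** Fix $\theta_{-t}$ and drop the subscript $t$. Write $G=G_{\{t\}}$ and $M=M_{\{t\},t}$. We claim that

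$$\mathbb P\Big(\max_b|\nu^b-\mu|\le2\gamma\ \Big|\ \theta_{-t}\Big)\le\frac{24\gamma}{\sigma M}.\tag{6}$$

Put $d_c=G(c)-\mu$ for $c\in\{0,1,*\}$. We have $\sum_c\theta^cd_c=0$ and $\theta^*\ge\theta^0+\theta^1$, so $|d_*|\le\max(|d_0|,|d_1|)$. It follows that $\max(|d_0|,|d_1|)\ge M/2$. By symmetry, it suffices to bound by $12\gamma/(\sigma M)$ the probability that
$$|d_0|\ge M/2\quad\text{and}\quad|\nu^1-\mu|\le2\gamma.\tag{7}$$

Use the coordinates $(\theta^0,\rho)$, where $\theta^1=(1-\theta^0)\rho$. Their density is at most $\sigma^{-2}$. The coordinate $\rho$ ranges over an interval of length $\sigma/((1-\varepsilon)(1-\varepsilon-\sigma))\le3\sigma/2$. With $q(\rho)=\rho G(1)+(1-\rho)G(*)$, we have

$$\mu=q(\rho)+\theta^0\big(G(0)-q(\rho)\big),\qquad d_0=(1-\theta^0)\big(G(0)-q(\rho)\big).$$

So (7) is possible only if $|G(0)-q(\rho)|\ge M/2$. For each such $\rho$, the value $\nu^1$ is constant in $\theta^0$, while $\mu$ has slope at least $M/2$ in absolute value. Thus (7) confines $\theta^0$ to an interval of length at most $8\gamma/M$. Its probability is at most $\sigma^{-2}(3\sigma/2)(8\gamma/M)$, which proves (6).

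**The other rates in $W$.** Fix $\theta_{-W}$, and choose $z,z'$ that attain $M_{W,t}$. The function $P=G_{\{t\}}(z_t)-G_{\{t\}}(z'_t)$ is affine in each $\theta_s$ with $s\in W\setminus\{t\}$. It satisfies $|P|\le M$, and it has absolute value $M_{W,t}$ at the vertices $z_{W\setminus\{t\}}$. By (6), the inequality $\min(1,u)\le\sqrt u$, and Lemma A.1,

$$\mathbb P\Big(\max_b|\nu^b-\mu|\le2\gamma\ \Big|\ \theta_{-W}\Big)\le\Big(\frac{24\gamma}\sigma\Big)^{1/2}\mathbb E|P|^{-1/2}\le\Big(\frac\gamma{\beta^{|W|}M_{W,t}}\Big)^{1/2}.\tag{8}$$

**Sampling error.** Given $\theta$, the batches are independent, so (3) shows that $s_t^b$ has variance at most $3/(\varepsilon B)$. By Chebyshev's inequality, both scores are within $\gamma/2$ of their means except with probability $2\gamma$. In that case, by Lemma 4.2, $t\notin L$ implies the event in (8). Finally, $2\gamma$ is at most the right side of (8), because $M_{W,t}\le1$ and $\beta\le1/320$. □

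### A.3 Proof of Theorem 3.4

A union bound over all interventions would depend on $T$. We instead take a union bound over a bounded number of sets, which may depend on $\theta$.

For fixed $\theta$, consider the orthogonal decomposition of Hoeffding [1948]:
$$F_W(z)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}G_V(z_V).$$
It satisfies $G_S=\sum_{W\subseteq S}F_W$ and $\sum_W\mathbb EF_W(\xi_W)^2=\mathbb EF(\xi)^2\le1$. For nonempty $W$, define

$$J_W=\max_{z,z'}\Big|\sum_{V\subseteq W}(-1)^{|W\setminus V|}G_W(z_V,z'_{W\setminus V})\Big|.$$

This quantity depends only on $\theta_{-W}$. Averaging the inner sum over $z'\sim\xi_W$ gives $F_W(z)$. The inner sum is also unchanged when $G_W$ is replaced by $F_W$, because it vanishes on functions that omit a coordinate. Therefore

$$\max|F_W|\le J_W\le2^{|W|}\max|F_W|.\tag{9}$$

Call $W$ *heavy* if $1\le|W|\le k$ and $J_W\ge2^{-k}\Delta$. Every value of $\xi_W$ has probability at least $\varepsilon^k$. By (9), a heavy set thus has $\mathbb EF_W^2\ge\varepsilon^k16^{-k}\Delta^2$. So for every $\theta$ there are at most
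$$Q=k(16/\varepsilon)^k\Delta^{-2}$$
pairs $(W,t)$ with $W$ heavy and $t\in W$. For such a pair, the sum defining $J_W$ splits into $2^{|W|-1}$ differences in coordinate $t$. Hence $M_{W,t}\ge4^{-k}\Delta$.

Choose $\gamma=(\delta/(2Q))^2\beta^k4^{-k}\Delta$. Whether $W$ is heavy is determined by $\theta_{-W}$, so Proposition 4.3 gives

$$\mathbb P(\text{some heavy set is not contained in }L)\le\sum_W\sum_{t\in W}\mathbb P(W\text{ is heavy})\,\frac\delta Q\le\delta.$$

Suppose that all heavy sets are contained in $L$. By (9), $\max|F_W|<2^{-k}\Delta$ whenever $|W|\le k$ and $W\not\subseteq L$. For an intervention $a$ on $S$ with $|S|\le k$,
$$|\mu(a)-\mu(a|_L)|=\Big|\sum_{W\subseteq S,\ W\not\subseteq L}F_W(a_W)\Big|\le\Delta,$$
which is (b).

Now let $t\notin L$, and let $a$ be an intervention on at most $k-1$ other periods. Then $\mu(a,X_t=b)-\mu(a)$ is a sum of at most $2^{k-1}$ terms $F_W$ with $t\in W$. Its absolute value is less than $\Delta/2$ for both values of $b$, which proves (a).

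Since $\sigma\le\varepsilon\le1/10$, we have $1/(\varepsilon\gamma)\le(\sigma^k\Delta\delta)^{-O(1)}$. The bounds on size, units and time follow from Section 4.1. □

### A.4 Proof of Theorem 3.6(b)

We construct a causal term that has the same observable consequences as a small, purely confounded term. We then hide it among many confounded terms. All hidden variables are drawn before the first period.

**Blocks.** A block of width $w$ has $w$ periods and a hidden index $U\in\{0,\dots,w\}$. We take $\mathbb P(U=0)=1/2$ and $\mathbb P(U=p)=1/(2w)$ for $p\ge1$. The $p$-th period follows the rule $e=\mathbb 1\{U=p\}$. Different blocks have independent indices. We use the widths $1$ and $r=\lfloor1/\varepsilon\rfloor$.

Fix a position $p$, let $\theta$ denote its rates, and put $h=\theta^0\theta^1/\theta^*$. Define $\chi_\theta(0)=(\theta^0+h)/w$ and $\chi_\theta(p)=-h$, with $\chi_\theta=0$ elsewhere. We claim that

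$$\mathbb E[\mathbb 1\{U=p\}(1-X_p)\mid X_{\rm block}]=\mathbb E[\chi_\theta(U)\mid X_{\rm block}].\tag{10}$$

Given $U=0$, the law of $X_p$ is $R_0=\mathrm{Ber}(\theta^1)$. Given $U=p$, it is $R_1=\mathrm{Ber}(1-\theta^0)$. The other coordinates have the same product law in both cases. The point mass at 0 equals $((1-\theta^0)R_0-\theta^1R_1)/\theta^*$. So for every value $x$ of the block,
$$\mathbb P(U=p,\ X_p=0,\ X_{\rm block}=x)=\frac{\theta^0}{2w\theta^*}\Big[(1-\theta^0)\mathbb P(x\mid U=0)-\theta^1\mathbb P(x\mid U=p)\Big].$$
This is (10), since $\theta^0(1-\theta^0)/\theta^*=\theta^0+h$.

Let $\chi^\circ$ be $\chi_\theta$ at $\theta=(\varepsilon,\varepsilon)$. Both partial derivatives of $h$ lie in $[0,6\varepsilon]$ on the square. Since $\varepsilon\le1/w$, it follows that $|\chi_\theta-\chi^\circ|\le d$, where $d=12\sigma/w$.

Each block carries a factor $\phi$, defined by a random vector $\psi$ that is part of the system.

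- A *passive* block has $\phi=\psi(U)$, with $\psi(0),\dots,\psi(w)$ independent and uniform on $[-2d,2d]$.
- A block that is *active at $p$* has $\phi=\psi(U)-\chi^\circ(U)+\mathbb 1\{U=p\}(1-X_p)$. Here $\psi$ is drawn in the same way, except that $\psi(0)$ and $\psi(p)$ are uniform on $[-d,d]$.

Passive factors satisfy $|\phi|\le24\sigma/w$, and all factors satisfy $|\phi|\le4$.

By (10), an active block has the same $\mathbb E[\phi\mid X_{\rm block}]$ as a passive block with vector $\psi+\chi_\theta-\chi^\circ$. Call this its *effective vector*; the effective vector of a passive block is $\psi$. Given $\theta$, the density of the effective vector of an active block is at most 4 times that of a passive block.

**The system.** Let
$$m=\Big\lceil\frac1{800(96\sigma)^{2k}\Delta^2}\Big\rceil,\qquad\Lambda=4^{k+1}r\Delta,$$
and assume that $T\ge m(r+k-1)$. Form $m$ groups, each with one block of width $r$ and $k-1$ blocks of width 1. Any remaining periods have $e_t=1/2$. Call the $mr$ periods in the wide blocks *candidates*.

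For a candidate $t$, define a prior $\mathbb P_t$ on systems as follows. The block containing $t$ is active at $t$, the other blocks of its group are active at their only position, and all remaining blocks are passive. The vectors $\psi$ are independent. Under the prior $\mathbb P_0$, all blocks are passive.

Let $g_j$ be $\Lambda$ times the product of the factors in group $j$. With $\mathrm i$ the imaginary unit, let $Y$ be Bernoulli with mean
$$\frac12+\frac14\operatorname{Im}\prod_{j=1}^m(1+\mathrm ig_j).\tag{11}$$

Every group has $|g_j|\le4^k\Lambda\le1$, by the assumption on $\Delta$. A passive group has $|g_j|\le4\Delta(96\sigma)^k$, so any $m-1$ passive groups have $\sum g_j^2\le1/50$. The product in (11) therefore has modulus at most $e^{0.51}<2$, and (11) is a probability.

**The candidate $t$ is a cause.** The blocks are independent under every intervention, and (11) is affine in each factor. In a narrow active block, the two forced values give means of $\phi$ that differ by $1/2$. Let $a$ force each such block to a value for which this mean has modulus at least $1/4$. In the wide active block, the two forced values of $X_t$ give means that differ by $1/(2r)$.

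Let $R=\prod_j(1+\mathrm i\,\mathbb E[g_j\mid\psi])$, where the product runs over the passive groups. Then
$$|\mu(a,X_t=1)-\mu(a,X_t=0)|\ge\frac{|\operatorname{Re}R|}4\cdot\frac{\Lambda}{2r\,4^{k-1}}=2\Delta\,|\operatorname{Re}R|.$$

Neither $a$ nor $R$ depends on $\theta$. The numbers $\mathbb E[g_j\mid\psi]$ in $R$ are independent and centered, so $\mathbb E|R-1|^2\le e^{1/50}-1$. By Markov's inequality, $\operatorname{Re}R\ge1/2$ with probability at least $0.9$. For these systems, $a$ witnesses $t$ for every $\theta$. A procedure with miss rate $1/2$ therefore has $\mathbb P_t(t\in L)\ge0.45$.

**The candidates look alike.** The law of $X_{1:T}$ depends only on $\theta$. The hidden indices remain independent given $X_{1:T}$. So $\mathbb E[Y\mid X_{1:T}]$ is obtained from (11) by replacing each $\phi$ with $\mathbb E[\phi\mid X_{\rm block}]$. The observational law is thus one fixed function of $\theta$ and the effective vectors, under all of the priors.

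Exactly $k$ blocks are active under $\mathbb P_t$, which gives $\mathbb P_t(t\in L)\le4^k\,\mathbb P_0(t\in L)$. Summing over the candidates yields $0.45\,mr\le4^k\ell$. Since $r\ge0.9/\varepsilon$, the claimed bound follows. □

### A.5 Proof of Proposition 3.7

(a) Use $T$ blocks of width 1, with hidden indices $U_1,\dots,U_T$. In the $t$-th system, let $Y$ be Bernoulli with mean
$$\tfrac12+\tfrac14\big[U_t(1-X_t)-\chi_{\theta_t}(U_t)\big].$$
Then $\mu(X_t=0)-\mu(X_t=1)=1/8$. By (10), $\mathbb E[Y\mid X_{1:T}]=1/2$ unless period $t$ is forced.

(b) Draw $e_1$, $y_0$ and $y_1$ independently and uniformly from $[0.45,0.55]$, $[0.35,0.4]$ and $[0.6,0.65]$, respectively. Let $Z_2\sim\mathrm{Ber}(y_{X_1})$ and $Y=Z_2$. Then period 1 is a $(1,1/5)$-cause. For $s\ge2$, let $e_s$ be a function of $Z_2$ whose two values are independent and uniform on $[0,1]$.

The covariates are independent given $Y$. So the observational law is described by $\mathbb P(Y=1)$ and the pairs $q_s=(\mathbb P(X_s=1\mid Y=y))_{y=0,1}$. Over the random system and rates, the pairs with $s\ge2$ are independent and identically distributed, with density at least 1 on $[0.2,0.8]^2$. They are also independent of $(\mathbb P(Y=1),q_1)$.

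The probability $\mathbb P(X_1=1)$ lies in $[0.4,0.6]$ and has density at most 17. By Bayes' rule, $q_1\in[0.2,0.8]^2$. The map from $(\mathbb P(X_1=1),y_0,y_1)$ to $(\mathbb P(Y=1),q_1)$ is a diffeomorphism of $(0,1)^3$, and we use it on a fixed compact set. So the density of $(\mathbb P(Y=1),q_1)$ is at most an absolute constant $C$.

Under a reference prior $\mathbb P_0$, let $\mathbb P(Y=1)$ be uniform on $[0,1]$ and let all $T$ pairs be independent copies of $q_2$. Let $\mathbb P_j$ be the prior above with the cause shown in column $j$. Then $1/2\le\mathbb P_j(j\in L)\le C\,\mathbb P_0(j\in L)$. Summing over $j$ shows that at least $T/(2C)$ entries are needed.

(c) Take $e_s=1/2$ for all $s$. Under $\mathbb P_t$ let $Y=X_t$, and under $\mathbb P_0$ let $Y$ be an independent fair coin. The likelihood ratio for $N$ units is at most $2^N$. Hence $1/2\le2^N\mathbb P_0(t\in L)$ for every $t$, and summing over $t$ completes the proof. □
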